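# The Budget Phase Diagram of Deep Variation-Norm ReLU Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** How does the minimax risk of deep ReLU regression pass from a one-dimensional smoothness rate to a rate quadratic in depth? We consider compositions of $L$ blocks of width $w$ whose variation costs sum to at most $A$, with unit output bound and noise level. Jiang, Gao and Cai treated small and large budgets and left the intermediate range open. We determine the risk at every budget, up to factors that are $n^{o(1)}$ when $w,n\to\infty$ and $L\le n^{O(1)}$. The transition contains plateaus at $w^2/n$ and $Lw/n$ and two new rates, $n^{-6/7}$ and $n^{-10/11}$. The upper bound rests on a compression theorem, which reduces a deep network to few wide layers and few nearly isometric scalar chains. At the two ends of the budget range we also obtain rates that are sharp up to constants.

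## 1 Introduction

A constraint on the size of the weights can leave most parameters of a network statistically invisible. How many remain visible depends on the budget and on the accuracy that the sample allows. For the layer-sum variation cost of Parhi and Nowak (2022), a budget $A$ spread over $L$ blocks provides a total gain $\kappa=(A/L)^L$. We ask:

> *What is the minimax risk $\mathfrak R$ as a joint function of budget, depth, width and sample size?*

Jiang, Gao and Cai (2026), cited below as JGC, give two partial answers. If $1\le(\kappa^2n)^{1/5}\le\lfloor w/3\rfloor$, the risk has order $\kappa^{2/5}n^{-4/5}$. For large depth and sample size, budgets $CL$ and $CLw^\varepsilon$ force risks of order at least $L^2w^2/(n\log w)$ and $\varepsilon^2L^2w^2\log w/n$. In between, their upper and lower bounds differ by polynomial factors.

**Our contributions.** Put $\bar\kappa=\min\{\kappa,\sqrt\kappa\}$ and

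$$
\begin{aligned}
\Psi_{\rm mid}&=w^2+\min\{Lw,(\bar\kappa^2n)^{1/5}\}+(\bar\kappa^2w^4n)^{1/7}+(\kappa^2w^4n)^{1/11},\\
\Psi&=\min\big\{n,\ (\kappa^2n)^{1/5},\ \Psi_{\rm mid},\ Lw^2\min\{L,\log(e+\kappa)\}\big\}.
\end{aligned}\tag{1}
$$

Our main result is that $\mathfrak R$ equals $\Psi/n$ up to subpolynomial factors whenever $\kappa^2n\ge1$ (Theorem 3.5). The case $\kappa^2n<1$ is settled by JGC. The term $\Psi_{\rm mid}$ can be polynomially smaller than both the smoothness bound and the parameter count, so both sides of their result have to be improved.

We also extend the exact $n^{-4/5}$ law from $w$ to $w^2$ effective parameters (Theorem 3.4). In their large-budget bounds we remove the factor $1/\log w$ and replace $\varepsilon^2$ by $\varepsilon$ (Theorem 3.3).

**Main proof ideas.** Carrying two coordinates at full strength doubles the cost of every layer. Our codes therefore carry one scalar, and short wide modules write data into its low-order digits. The cost of reading these digits with a bounded output produces the new exponents.

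The upper bound shows that every network must behave in this way. Most layers have one dominant coordinate. Such a layer can still fold the ends of its range cheaply, but repeated folds erase earlier information, so only subpolynomially many matter. Between the remaining folds, the network acts as a nearly isometric scalar map with a short description.

### 1.1 Related work and scope

Ganguli and Constantinescu (2026) raised the question of depth dependence for this cost. Nakhleh and Nowak (2026) prove depth saturation for a differently normalized cost. From JGC we take the model, the anchored form of a block, the contraction of derivative variation, and the balancing of gains.

That a bounded product of norms forces nearly rank-one layers is due to Golowich, Rakhlin and Shamir (2018); see also Jacot (2023). Shamir (2026) charges compression errors to a telescoping loss of norm. These works do not give the second-order approximation rates needed here.

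Fitting $w^2$ values with two layers appears in Yun, Sra and Jadbabaie (2019), and accumulating $Lw^2$ values in separate channels in Daubechies et al. (2022). Vardi, Yehudai and Shamir (2022) pack several numbers into one coordinate. Bartlett, Evans and Long (2018) study near-identity compositions. We also use iterated sawtooth maps (Telgarsky, 2016), bit extraction (Bartlett et al., 2019) and parameter rounding (for example, Ou and Bölcskei, 2024). Our constructions adapt these devices so that their cost matches the upper bound.

## 2 Problem setup

**Regression model.** We observe $Y_i=f(T_i)+\xi_i$ for $i\le n$. The $T_i$ have the uniform law $\mu$ on $[0,2)$, the $\xi_i$ are standard Gaussian, and all are independent.

**Blocks and their cost.** With $\rho(u)=\max\{u,0\}$, a block $s(z)=\sum_kv_k\rho(\langle a_k,z\rangle-b_k)+Vz+v_0$ has cost

$$
\sum_k\|v_k\|_1\|a_k\|_2+\|s(0)\|_1+\sum_r\|s(e_r)-s(0)\|_1 .
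$$

**Deep class.** The class $\mathcal C$ consists of the scalar functions with $\|f\|_\infty\le1$ that are compositions of $L$ blocks, with at most $w$ atoms per block, intermediate dimensions at most $w$, and infimal total cost at most $A$. This is $\mathcal C_{L,w}(A,1)$ in JGC. We write

$$
\mathfrak R=\inf_{\hat f}\sup_{f\in\mathcal C}\mathbb E\|\hat f-f\|_{L^2(\mu)}^2 .
$$

**Notation.** Constants $c,C,C_0,w_0,L_0,n_0$ are universal. Throughout, $L\ge2$, $w\ge w_0$, $n\ge3$ and $\kappa^2n\ge1$. Unmarked vector norms are Euclidean.

The *curvature* of a continuous piecewise-affine function on a set is the sum of its absolute slope jumps there. On an interval, $J(u)$ is the interior curvature plus the two absolute boundary slopes. For vector functions, both quantities are summed over coordinates.

**Imported results.** We use three facts from JGC.

**(I1)** (Theorem 3.2 and Lemma H.1.)
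$$
\frac1{16n}\le\mathfrak R\le C\min\Big\{1,\ \kappa^{2/5}n^{-4/5},\ \frac{L^2w^2\log(2Lw)\log(en)}n\Big\}.
$$

**(I2)** (Appendix F.) One has $J(\rho(u))\le J(u)$. A *unit atom*
$$
\psi(z)=\rho(\langle a,z\rangle-b)-\sum_r\alpha_ra_rz_r,\qquad\|a\|=1,\quad\alpha_r\in[0,1],
$$
is 1-Lipschitz and satisfies $J(\psi\circ g)\le(\sum_rJ(g_r)^2)^{1/2}$. Every block is a constant plus $\Delta z+\sum_kv_k\psi_k(z)$, with no more atoms than before, where $\sum|\Delta_{jr}|+\sum\|v_k\|_1$ is at most its cost. Every $f\in\mathcal C$ has $J(f)\le2\kappa$.

**(I3)** (Lemma G.1.) An $L^2(\mu)$-net of $\mathcal C$ with radius $r$ and log-cardinality at most $M$, where $M\ge1$, gives $\mathfrak R\le C(r^2+M/n)$.

## 3 Main results

We begin with two upper bounds, then treat the two ends of the budget range, and finally give the rate at every budget.

### 3.1 Upper bounds: compression and precision

**Theorem 3.1 (Compression).** For $n\ge n_0$ there is an integer $R\le\exp(C\sqrt{\log n\log\log n})$ with the following property. Let $\kappa\le n^5$, and let $N$ be an integer with $\max\{R,w^2\}\le N\le n$. Then $\mathcal C$ has an $L^2(\mu)$-net of log-cardinality at most $CR^3N$ and radius

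$$
CR\,\gamma\Big(\frac{\bar\kappa}N+\frac\kappa{N^3}\Big)+\frac1n
$$

with $\gamma=1/N$. If also $N\ge Lw$, the same holds with $\gamma=w^2/N^2$.

The second-variation ball containing $\mathcal C$ gives radius $\kappa/N^2$. The factor $w^2/N$ gained in the second statement has no counterpart for that ball.

**Proposition 3.2 (Rounding).** At every budget, $\mathfrak R\le CLw^2\log(n(1+\kappa))/n$.

### 3.2 High-complexity regime: the exact gain per parameter

**Theorem 3.3.** If $L\ge L_0$ and $\kappa\ge(Lw)^{C_0}$, then

$$
\mathfrak R\ge c\min\Big\{1,\frac{Lw^2\min\{\log\kappa,L\log w\}}n\Big\}.
$$

If moreover $n\le\kappa\le w^{2L}$, then $\mathfrak R\asymp\min\{1,L^2w^2\log(A/L)/n\}$.

For $L\ge C\log w$, the budget $2L$ thus forces risk $c\min\{1,L^2w^2/n\}$. For $0<\varepsilon\le2$ and $L\ge C/\varepsilon$, the budget $2Lw^\varepsilon$ forces $c\min\{1,\varepsilon L^2w^2\log w/n\}$.

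Conversely, if $\log n=o(L\log w)$, Proposition 3.2 shows that the level $L^2w^2\log w/n$ requires $A\ge Lw^c$. This answers a question in the discussion of JGC.

### 3.3 Low-budget regime: a longer $n^{-4/5}$ law

**Theorem 3.4.** Let $M_*=\min\{n,(\kappa^2n)^{1/5}\}$. If $M_*\le w^2$, or if $\kappa\le1$ and $M_*\le Lw$, then $\mathfrak R\asymp M_*/n$.

### 3.4 The rate at every budget

**Theorem 3.5 (Phase diagram).** With $\Psi$ as in (1),

$$
\frac{c}{L^{C/\log w}\log n}\cdot\frac\Psi n\ \le\ \mathfrak R\ \le\ Ce^{C\sqrt{\log n\log\log n}}\cdot\frac\Psi n .
$$

For example, let $A=L\le w$. Up to factors $n^{o(1)}$, the risk is $n^{-4/5}$ until $n=w^{10}$. It is then $w^{4/7}n^{-6/7}$ until $n=L^7w^{10}$, and $Lw^2/n$ afterwards.

To see the dependence on the budget, take $L=w\to\infty$, $n=w^4$ and $A=L+\alpha\log w$ with $\alpha$ fixed. Then $n\mathfrak R=w^{e(\alpha)+o(1)}$, where:

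| $\alpha$ | $[-2,3]$ | $[3,6]$ | $[6,\frac{32}3]$ | $[\frac{32}3,\frac{25}2]$ | $[\frac{25}2,\infty)$ |
|---|---|---|---|---|---|
| $e(\alpha)$ | $\frac{2\alpha+4}5$ | $2$ | $\frac{\alpha+8}7$ | $\frac{2\alpha+8}{11}$ | $3$ |

The sharp low-budget theorem of JGC reaches only $\alpha=1/2$ in this example.

## 4 Proof overview and key lemmas

### 4.1 Lower bounds: writing, reading, testing

Define the *gauge* of a block by $\mathfrak m(s)=\sum|V_{jr}|+2\sum_k\|v_k\|_1\|a_k\|_1$. The gauge of a composition is the product of the gauges of its blocks.

**Lemma 4.1 (Balancing).** Suppose $f(0)=0$, $\|f\|_\infty\le1$, and $f$ is a composition of at most $L$ blocks of width $w$ with gauge at most $\kappa$. Then $f\in\mathcal C$.

*Proof.* Pad with scalar identities. Translate the intermediate variables so that every block fixes the origin. Gauges are unchanged, and each cost is now at most the corresponding gauge. Rescale the intermediate variables to equalize the gauges. Each is then at most $A/L$. ∎

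A *table of length $M$* assigns to each $\xi\in[0,1]^M$ a function $E_\xi:\mathbb R\to[0,1]$. This function vanishes outside $(0,8M)$ and equals $\xi_i$ on the plateau $[x_i,x_i+1]$. The $x_i$ are fixed distinct even integers.

**Lemma 4.2 (Writing).** Let $k\le w/4$ and $r$ be positive integers. There are tables with the following realizations.

1. For $M=k^2$, $E_\xi$ is a composition of two blocks of gauge $O(k)$ each, with intermediate dimension $k+1$.
2. For $M=rk$ and $0<\tau\le1/M$, the map $T_\xi=\mathrm{id}+\tau E_\xi$ has $r$ blocks and gauge $O(1)$.
3. For $M=rk^2$ and $0<\tau\le1/(Mr)$, the map $T_\xi=\mathrm{id}+\tau E_\xi$ has $2r$ blocks and gauge $O(1)$.

*Proof.* For $a\in[0,1]$, let
$$
\chi(u,a)=\rho(u-2+a)-\rho(u-2)-\rho(u-4+a)+\rho(u-4).
$$
This function takes values in $[0,a]$, vanishes for $u\notin(1,4)$, and equals $a$ on $[2,3]$.

(1) Let $u(x)=\operatorname{dist}(x,8k\mathbb Z)$ on $[0,8k^2]$, and $u=0$ elsewhere. For $0\le i,j<k$, let $a_j=\xi_{ij}$ on $[8ki,8ki+4k]$. Interpolate $a_j$ linearly between these intervals and extend it by constants.

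The functions $u,a_0,\dots,a_{k-1}$ share $2k+1$ knots, and each $a_j$ has curvature $O(1)$. They therefore form a block $S_1$ of gauge $O(k)$. Follow it by $S_2=\sum_j\chi(u-4j,a_j)$. The plateaus start at $8ki+4j+2$.

(2) Use blocks $x\mapsto x+\tau\sum_i\chi(x-4i,\xi_i)$, each containing $k$ consecutive indices. Each has gauge $1+O(1/r)$. Apply the rightmost group first. Points only move to the right, so no point is moved twice.

(3) Use $r$ translates of (1) on consecutive intervals, again from right to left. With $\theta=1/(kr)$, implement each as
$$
x\mapsto(x,\theta S_1(x)),\qquad(x,y)\mapsto x+\tau S_2(y/\theta).
$$
Both gauges are $1+O(1/r)$. ∎

Let $\Lambda_h(x)=\operatorname{dist}(x,2h\mathbb Z)$, $\Lambda=\Lambda_1$, and $\Xi=CL^{C/\log w}$.

**Lemma 4.3 (Waves).** Let $L\ge L_0$ and $1\le s\le(Lw)^{10}$. On $[0,sh]$, the map $x\mapsto(x,\Lambda_h(x))$ has a realization with at most $L/20$ blocks and gauge at most $\Xi s$.

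*Proof.* On $[0,kh]$, $\Lambda_h$ is one block of gauge at most $4k$. Also $\Lambda_h\circ\Lambda_{kh}=\Lambda_h$ for integer $k$. Choose $d=O(1+\log L/\log w)$ positive integers, each at most $w/4$, with product in $[s,2s]$. Compose the corresponding waves while carrying $x$. The gauge is at most $2\cdot5^ds$. ∎

Waves allow two ways of reading $T_\xi$ with a bounded output. One amplifies $T_\xi$ and folds it into $[0,1]$. The other first makes the input a staircase, so that a final wave removes the input and leaves the data. Appendix A computes the cost of each and applies Fano's inequality.

### 4.2 Upper bounds: reduction to scalar chains

After normalization all blocks are 1-Lipschitz (Appendix B). A pair of points whose outputs differ noticeably can lose only $O(\log n)$ in log-distance over the whole network. Lemma C.3 uses this at all scales to split the network into subpolynomially many single layers and *stretches*.

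On a stretch, the two ends of the range have essentially constant final values. The rest is attracted to a curve, on which the layers act as increasing scalar maps. A layer at distance $m$ from the identity has curvature $O(m^{r+1})$ outside $O(w^r)$ points (Lemma D.2). We store the parameters of the layers with large $m$ and absorb the others into one spline (Lemma D.3).

Finally, integration by parts gives
$$
\int u'^2\le\|u\|_\infty J(u).\tag{2}
$$
This is how the output bound replaces $\kappa$ by $\bar\kappa$ in the error analysis (Appendix E).

## 5 Discussion

The smoothness bound is attained until about $w^2$ parameters are visible. Using many more layers forces information through one coordinate. Writing to that coordinate and reading from it account for the remaining terms of $\Psi_{\rm mid}$. Once $\kappa$ is a large power of $Lw$, these costs are negligible and each parameter carries order $\log\kappa$ bits, until the depth limits extraction.

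Two gaps remain. We do not know whether the subpolynomial factor in Theorem 3.5 can be made polylogarithmic. For bounded width, the factor $L^{C/\log w}$ is a small power of $L$, so the exponents are determined only within $O(1/\log w)$. We make no claim about efficient computation of the estimators.

## Appendix A. Proofs of the lower bounds

A *code* of length $M$ and amplitude $\lambda$ is a family $(f_\xi)_{\xi\in\{0,1\}^M}\subset\mathcal C$ with

$$
\|f_\xi-f_{\xi'}\|_\infty\le\lambda,\qquad\|f_\xi-f_{\xi'}\|_{L^2(\mu)}^2\ge c\lambda^2\|\xi-\xi'\|_1/M .
$$

For $M$ above a constant, the Varshamov–Gilbert bound gives $2^{M/8}$ strings at mutual distance at least $M/8$. The Kullback–Leibler divergences of their sample laws are at most $n\lambda^2/2$. Fano's inequality (Tsybakov, 2009, Chapter 2) therefore gives

$$
\mathfrak R\ge c\lambda^2\qquad\text{if }\lambda^2\le cM/n.\tag{3}
$$

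### A.1 Four codes

Let $\lambda\le1/4$ and $x=4Mt$. In Codes 2–4, take $L\ge L_0$, $k=\lfloor w/4\rfloor$ and $1\le r\le L/10$. All functions below vanish at $0$ and take values in $[0,1]$, so Lemma 4.1 applies.

**Code 1.** Take $f_\xi=\lambda E_\xi(x)$ from Lemma 4.2(1). This is a code if $\lambda M^2\le c\kappa$.

**Codes 2 and 3.** Take $f_\xi=\Lambda(\lambda T_\xi(x)/\tau)$, using Lemma 4.2(2) or (3) with the largest permitted $\tau$.

On plateau $i$, this function is $\Lambda(\lambda x/\tau+\lambda\xi_i)$. Changing $\xi_i$ changes it by exactly $\lambda$, unless $\lambda x/\tau\in\mathbb Z-[0,\lambda]$. The exception occupies a fraction at most $\lambda+2\tau\le1/2$ of the plateau.

With $S=M\lambda/\tau$, the gauge is at most $C\Xi S(1+S)$. It is at most $\kappa$ if $\Xi S\le c\bar\kappa$. We obtain codes under the conditions

$$
\Xi\lambda M^2\le c\bar\kappa\quad(M=rk),\qquad\Xi\lambda M^3/w^2\le c\bar\kappa\quad(M=rk^2).
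$$

**Code 4.** The staircase $x-\Lambda(x)$ equals $x_i$ on plateau $i$. Use Lemma 4.2(3) with $\tau=1/(Mr)$, and take

$$
f_\xi=\lambda\min\big\{1,\ \tau^{-1}\Lambda\big(T_\xi(x-\Lambda(x))\big)\big\}.
$$

This equals $\lambda\xi_i$ on plateau $i$. Its gauge is at most $C\Xi^2M^3\lambda/\tau$, so it is a code if $\Xi^2\lambda M^5/w^2\le c\kappa$.

### A.2 Proof of Theorem 3.4

The upper bound and the case of bounded $M_*$ follow from (I1). Otherwise choose an admissible $M\asymp M_*$ with $M\le M_*$, and set $\lambda=c\sqrt{M/n}$.

If $M_*\le Cw^2$, apply (3) to Code 1. In the remaining case $\kappa\le1$ and $L\ge L_0$, and we use Code 2. Its wave has argument in $[0,2]$, so $\Xi$ can be replaced by a constant. ∎

### A.3 Proof of Theorem 3.3

Let $M=rk^2$ with $r=\lfloor L/10\rfloor$ and $k=\lfloor w/4\rfloor$. Put $p=\lfloor\log_3k\rfloor$ and $b=pd$, where $1\le d\le L/10$. Set $h=1/(2b)$ and $\tau=h/(Mr)$.

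For $0\le j<b$ and $x\in x_i+j/b+[0,h]$, we have

$$
u:=\Lambda\big(T_\xi(x-\Lambda_h(x))\big)=j/b+\tau\xi_i,\qquad\Lambda_h(u)=\tau\xi_i .
$$

On these intervals we thus compute $(j,\xi_i)$ with at most $L/2$ blocks and gauge $(Lw)^C$.

The map $Z(a)=\Lambda(3a)$ sends each of $[0,1/3]$ and $[2/3,1]$ onto $[0,1]$. Let $B_j(a)$ be $3Z^j(a)-1$ clipped to $[0,1]$. Choosing preimages backwards shows that every binary string equals $(B_0(a),\dots,B_{b-1}(a))$ for some $a\in[0,1]$.

We compute $B_j(\xi_i)$ in $d$ rounds of two blocks, carrying $j$ and an accumulator.

- In round $m=0,\dots,d-1$, the first block receives $a=Z^{mp}(\xi_i)$. It outputs $Z^p(a)$ and $B_0(a),\dots,B_{p-1}(a)$, which share knots in $3^{-p}\mathbb Z$. It also outputs the tents $t_l=\rho(1-|j-mp-l|)$ for $0\le l<p$.
- The second block adds $\sum_l\rho(B_l(a)+t_l-1)$ to the accumulator.

Each block has width at most $w$ and gauge at most $w^C$. Clip the result to $[0,1]$, subtract its value at $t=0$, which does not depend on $\xi$, and multiply by $\lambda\le1$. The total gauge is at most $(Lw)^{C_1}w^{C_1d}$.

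Take $C_0=4C_1$ and $d=\lfloor\min\{L/10,\log\kappa/(2C_1\log w)\}\rfloor$. We obtain a code of length
$$
Mb\asymp Lw^2\min\{L\log w,\log\kappa\}
$$
at every amplitude up to one. Now apply (3). The matching upper bound is Proposition 3.2. ∎

### A.4 The lower bound in Theorem 3.5

Let $M_*=\min\{\Psi,Lw^2\}$. If $M_*\le Cw^2$, then (I1) or Code 1 gives $\mathfrak R\ge cM_*/n$.

Otherwise $L\ge L_0$, and one of the last three summands of $\Psi_{\rm mid}$ is at least $M_*/4$. Use Code 2, 3 or 4, respectively, with $M\asymp M_*$, $M\le M_*/4$ and $\lambda=c\Xi^{-2}\sqrt{M/n}$. Its condition holds by substitution. Hence
$$
\mathfrak R\ge c\,\Xi^{-4}M_*/n .
$$

This suffices unless $\Psi>CM_*\log n$. In that case $Lw^2\le n$ and $\min\{L,\log(e+\kappa)\}>C\log n$. Theorem 3.3 then applies and gives $\mathfrak R\ge c\Psi/n$. ∎

## Appendix B. Normal form and rounding

Write points of $\mathbb R^w$ as $z=(x,y)$, with $x$ scalar.

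**Lemma B.1.** Every $f\in\mathcal C$ has the form $f=f(0)\pm2\kappa x_L$, where $g_0(t)=te_1$, $g_l=s_l\circ g_{l-1}=(x_l,y_l)$ and $y_L=0$. Each $s_l:\mathbb R^w\to\mathbb R^w$ fixes the origin and is a constant plus $\sum_{k\le2w}v_k\psi_k$, with unit atoms, $\sum\|v_k\|_1\le1$ and $|b_k|\le2$.

*Proof.* Constant functions are trivial. Otherwise take a representation whose costs have product at most $2\kappa$, and apply (I2). Translate and rescale the intermediate variables so that each block fixes the origin and has total weight at most one. Pad dimensions with zeros.

All blocks are now 1-Lipschitz, so all paths lie in the ball of radius 2. On this ball, $z_r=\rho(z_r+2)-2$, and truncating a bias to $[-2,2]$ changes an atom only by a constant. ∎

Storing the $O(w^2)$ parameters of such a block to $R$ binary digits changes it by at most $Cw^C2^{-R}$ on the ball of radius 3. These errors add along a composition, because the exact blocks are 1-Lipschitz.

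*Proof of Proposition 3.2.* We may assume $Lw\le n$, since $\mathfrak R\le1$. Store $f(0)$ and all parameters to $C\log(n(1+\kappa))$ digits. This gives a net of radius $1/n$, and (I3) applies. ∎

## Appendix C. Decomposition into stretches

Fix a normal form, and let $n\ge n_0$ and $\kappa\le n^5$. Put

$$
\delta=n^{-7},\qquad\epsilon=\exp(-\sqrt{\log n\log\log n}),\qquad Z_l=g_l([0,2]).
$$

Let $F_l$ be the first coordinate of $s_L\circ\dots\circ s_{l+1}$. We assume $\operatorname{diam}Z_L\ge\delta$, since otherwise a constant approximates $f$ well enough for Theorem 3.1.

Any point of $\mathbb R^w$ at time $i$ is followed through $s_{i+1},s_{i+2},\dots$. For a pair of points, $\Delta z_l=(\Delta x_l,\Delta y_l)$ is their difference at time $l$. Its length never increases.

### C.1 Defects and epochs

Permute coordinates so that the first row of each block has the largest weight $\sum_k|v_{k1}|=1-\eta_l$. The row weights sum to at most one, so

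$$
\operatorname{Lip}(s_l)\le\sqrt{1-\eta_l},\qquad\|\Delta y_l\|\le\eta_l\|\Delta z_{l-1}\|.\tag{4}
$$

Define the *defect* $q_l(z)=1-\partial_xs_{l,1}(z)$, with the convention $\rho'(0)=0$. Atom $k$ contributes one of two values to this derivative. They differ by $|v_{k1}a_{k1}|$, and neither exceeds that number. Thus there are half-spaces $H_k$ and a constant $q_l^0$ with

$$
q_l=q_l^0+\sum_k|v_{k1}a_{k1}|\mathbf 1_{H_k},\qquad q_l^0\ge\eta_l+\sum_k|v_{k1}|(1-|a_{k1}|).\tag{5}
$$

In particular $0\le q_l\le1+q_l^0$. By Cauchy–Schwarz, $\|\nabla_ys_{l,1}\|\le\sqrt{2q_l^0}$.

Greedily form maximal runs of layers over which $\log\operatorname{diam}Z_l$ falls by at most $\epsilon^2$. Set aside the layer after each run. There are $O(\epsilon^{-2}\log n)$ runs and such layers. An *epoch* is a run without its first layer, which is also set aside.

In a run, follow a *reference pair* of points of the curve whose final distance is the final diameter. Its losses $e_l$ in log-length sum to at most $\epsilon^2$. By (4), $\eta_l\le2e_l$ and $\|\Delta y_l\|\le3e_l\|\Delta z_l\|$. Choose the sign of $x_l$ so that $\Delta x_l>0$.

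Within the epoch, $\Delta x_l\le(1-q_l^0)\Delta x_{l-1}+\|\Delta y_{l-1}\|$. This gives $q_l^0\le4e_l+3e_{l-1}$, so the sum of $q_l^0$ over the epoch is at most $7\epsilon^2$. From now on, all times lie in one epoch.

**Lemma C.1 (Pairs).** For any pair in $\mathbb R^w$ at time $i$, and any $j>i$,

$$
\Delta z_j=\pi\,\Delta x_i\,e_1+O(\epsilon\|\Delta z_i\|),\qquad\pi=\prod_{i<l\le j}(1-\bar q_l)_+\in[0,1].
$$

Here $\bar q_l$ is the average of $q_l$ on the segment joining the pair at time $l-1$.

*Proof.* Integrating along that segment gives

$$
\Delta x_l=(1-\bar q_l)_+\Delta x_{l-1}+O\big(q_l^0\|\Delta z_i\|+\epsilon\|\Delta y_{l-1}\|\big).
$$

For $l>i$, we have $\|\Delta y_l\|\le q_l^0\|\Delta z_i\|$. Sum the errors. ∎

### C.2 Calm points

Write $z\preceq z'$ if $x'-x\ge\|y'-y\|$. The *diamond* of $p\preceq p'$ is the convex set $\{z:p\preceq z\preceq p'\}$. A point $p$ is *$\theta$-calm* on $(i,j]$ if its trajectory satisfies $\sum_{i<l\le j}q_l(p_{l-1})\le\theta$.

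**Lemma C.2.** The following hold for $\theta$ below a universal constant.

(a) Suppose a pair of distinct points retains a fraction $1-\theta$ of its length on $(i,j]$. Then each subsegment of relative length $1/20$ contains an $O(\theta+\epsilon)$-calm point.

(b) Suppose $p\preceq p'$ are $\theta$-calm. Each layer maps their diamond into their next diamond and preserves order on it. Ordered pairs in the diamond retain a fraction $1-O(\theta+\epsilon)$ of $\Delta x$. The atoms of layer $l$ whose activation varies on the diamond satisfy
$$
\sum|v_{k1}|\le4\big(q_l(p_{l-1})+q_l(p'_{l-1})\big).\tag{6}
$$

*Proof.* (a) By the triangle inequality, the endpoints of the subsegment retain a fraction $1-20\theta$. Subdivide it into pieces with constant activation patterns in their interiors. Some piece retains at least the same fraction, so its product $\pi$ is at least $1-20\theta-O(\epsilon)$. An interior point of that piece has total defect at most $-\log\pi$.

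(b) We induct over layers. If $|a_{k1}|\ge1/\sqrt2$, the activation of atom $k$ is monotone for $\preceq$. If it varies on the diamond, then one of $p,p'$ lies in $H_k$. By (5), the remaining atoms have first-row weight at most $4q_l^0$. This proves (6).

It follows that $q_l\le5(q_l(p_{l-1})+q_l(p'_{l-1}))$ on the diamond. Lemma C.1 for one layer now shows that order is preserved, and hence so are the diamonds. Applied over the whole interval, it gives the bound on $\Delta x$. ∎

### C.3 Few folds matter

Fix a small constant $c_0>0$. Let $o_i\in Z_i$ minimize $x$. Let $h_i$ be the least radius such that $F_i$ has oscillation at least $\delta$ on $E_i=Z_i\cap\bar B(o_i,h_i)$. By compactness this radius exists, $h_i\ge\delta/2$, and some point of $E_i$ is at distance exactly $h_i$ from $o_i$.

Call the bottom end *sharp* at time $i$ if

$$
z\in Z_i,\quad\|z-o_i\|\ge h_i/4\quad\Longrightarrow\quad\|y-y(o_i)\|\le\frac{x-x(o_i)}{10}.\tag{7}
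$$

Define $o_i',h_i'$ and sharpness at the top symmetrically.

Starting at the beginning of the epoch, take steps as follows.

- If an end is not sharp at time $i$, advance one layer.
- Otherwise advance until the image of $E_i$ first lies within $(1-c_0)h_i$ of the image of $o_i$, or the same happens at the top.

Charge each step to an end that caused it. The epoch may finish during one last uncharged step.

**Lemma C.3.** An epoch has at most $\exp(C\sqrt{\log n\log\log n})$ steps.

*Proof.* By symmetry we count bottom steps. A *window* $W=[i_0,i_1]$ is a union of consecutive steps. Let $H=H(W)$ be the largest $\|z-o_i\|$, over $i\in W$ and $z\in Z_i$, for which the pair $(o_i,z)$ shrinks to at most $1-c_0$ times its length by time $i_1$. Then $H\le2$, and $H$ is monotone under inclusion of windows.

*Geometry of a window.* Let $\bar o_j$ be the image of $o_{i_0}$. A pair $(o_{i_0},z)$ with $z\in Z_{i_0}$ has $\Delta x_{i_0}\ge0$ and $\|\Delta z_{i_0}\|\le H+2\|\Delta z_j\|$. For $j>i_0$ and $z\in Z_j$, Lemma C.1 therefore gives

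$$
z-\bar o_j=\|z-\bar o_j\|e_1+O\big(\epsilon H+\epsilon\|z-\bar o_j\|\big).\tag{8}
$$

Taking $z=o_j$ shows that $\|o_j-\bar o_j\|=O(\epsilon H)$. Thus (8) also holds with $o_j$ in place of $\bar o_j$. Moreover, the image of every earlier $o_i$ in the window is within $O(\epsilon H)$ of $o_j$. We obtain three facts.

1. For $i<j$ in $W$, $h_j\le h_i+O(\epsilon H)$.
2. A bottom contraction step from $i$ to $j$ gives $h_j\le(1-c_0)h_i+O(\epsilon H)$ and $H\ge h_i$.
3. Failure of (7) at $j>i_0$ gives $h_j=O(\epsilon H)$.

In particular, a window with two bottom steps has $H\ge\delta/2$.

*Selecting a scale.* Let $K=\lceil C\log n\rceil$ with $C$ large. Let $r_0$ be the least integer with $2\epsilon^{r_0/2}<\delta/2$. Suppose there is a window with $K^{r_0+1}$ bottom steps.

Split it into $K$ subwindows with equally many bottom steps. If one has $H$ smaller by a factor $\sqrt\epsilon$, pass to it and repeat. This cannot happen $r_0$ times. We therefore reach a window $W$ whose $K$ subwindows each have at least $K$ bottom steps and satisfy $H(W')\ge\sqrt\epsilon H$, where $H=H(W)$.

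*A surviving pair near the bottom.* By facts 1–3 and the choice of $K$, some time $j$ in the first subwindow has $h_j=O(\epsilon H)$. Choose two points of $E_j$ whose $F_j$-values differ by at least $\delta$. They stay within $O(\epsilon H)$ of the bottom throughout the rest of $W$, and their distance stays in $[\delta,2]$. On some later subwindow $W'$, they thus retain a fraction $1-\theta$ of their distance, where $\theta=\log(2/\delta)/(K-1)$.

Take $i\in W'$ and $z\in Z_i$ attaining $H(W')$, and consider the time from $i$ to the end of $W'$. Lemma C.2(a) gives an $O(\theta+\epsilon)$-calm point $p$ within $O(\epsilon H)$ of $o_i$. Since $\|z-o_i\|\ge\sqrt\epsilon H$, (8) gives

$$
z-p=\|z-o_i\|\big(e_1+O(\sqrt\epsilon)\big).
$$

In particular $p\preceq z$.

*A calm point above $z$.* Let $D$ be the initial diameter of the run, and let $z_-,z_+$ be the reference pair. The set $Z_i$ has $y$-diameter $O(\epsilon^2D)$, and the reference pair has $\Delta x\ge(1-O(\epsilon^2))D$. Hence

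$$
\|o_i-z_-\|+\|z-z_+\|\le D-\|z-o_i\|+O(\epsilon^2D).
$$

Neither distance on the left can increase. By the triangle inequality, $(o_i,z)$ loses at most $O(\epsilon^2D)$ of its length. It loses a fraction at least $c_0$, so $\|z-o_i\|=O(\epsilon^2D)$. Lemma C.2(a), applied to the top of the reference segment, now gives an $O(\epsilon)$-calm point $p'\succeq z$.

By Lemma C.2(b) for $(p,z)$, the pair $(o_i,z)$ retains a fraction $1-O(\theta+\sqrt\epsilon)>1-c_0$ of its length. This is a contradiction. Finally, $(r_0+1)\log K=O(\sqrt{\log n\log\log n})$. ∎

Set aside the last layer of each charged step. Call the rest of any step, if nonempty, a *stretch*. Over all epochs, the number of stretches and set-aside layers is at most

$$
Q=\exp(C\sqrt{\log n\log\log n}).
$$

## Appendix D. Describing a stretch

Put $R=\lceil C(Q+\log n)\rceil$ with $C$ sufficiently large. Call an error *negligible* if it is at most $(nR)^{O(1)}2^{-R}$. Such errors can be multiplied by $e^{O(Q)}$ and still remain below $\delta/100$. Let $N$ and $\gamma$ be as in Theorem 3.1.

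Stretches of at most $R$ layers will be stored in full. Fix a longer stretch $(i,j]$, and drop the index $i$ from $o,o',h,h'$.

### D.1 The attracting curve

Neither end has contracted by time $j$. Lemma C.2(a) therefore gives $O(c_0+\epsilon)$-calm points $p,p'$ within $h/20$ of $o$ and within $h'/20$ of $o'$. For $z\in Z_i$, write $\xi=x-x(o)$. Sharpness (7) implies:

- If $\xi\le0.6h$, then $\|z-o\|<h$, so $|F_i(z)-F_i(o)|\le\delta$.
- If $\xi\ge h/4$, then $p\preceq z$.
- Every point with $\xi=h/4$ precedes every point with $\xi\ge0.4h$.

The analogous statements hold at the top. Define

$$
\mathcal T_a=\{t:x(o)+ah\le x_i(t)\le x(o')-ah'\},\qquad P=x_{i+R},\qquad U=\operatorname{conv}P(\mathcal T_{0.4}).
$$

If $\mathcal T_{0.4}$ is empty, the two end values describe everything that follows. Otherwise $g_i(\mathcal T_{1/4})$ lies in the diamond of $p,p'$.

By order preservation, $P\le\min U$ at the lower level defining $\mathcal T_{1/4}$, and $P\ge\max U$ at the upper level. Continuity gives two consequences.

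**(U1)** $U\subset P(\mathcal T_{1/4})$.

**(U2)** An interval of $t$ that meets $\mathcal T_{1/4}$, and on which $P$ takes values in the interior of $U$, lies in $\mathcal T_{1/4}$.

At time $l$, the image of the segment $[p,p']$ is totally ordered. It is therefore a graph $\Gamma_l(x)=(x,Y_l(x))$ with $Y_l$ 1-Lipschitz. Layer $l$ acts on it through the scalar map $\Phi_l=s_{l,1}\circ\Gamma_{l-1}$. By Lemmas C.1 and C.2, all consecutive compositions of these maps have slopes in $[1/2,2]$.

Apply Lemma C.1 to a point of the diamond and the graph point with the same $x$. It shows that each layer at least halves the vertical distance to the graph. Hence $g_{i+R}(t)$ is negligibly far from $\Gamma_{i+R}(P(t))$ for $t\in\mathcal T_{1/4}$. By (U1), all of $\Gamma_{i+R}(U)$ is negligibly far from $Z_{i+R}$.

For $l\ge i+R$, the same contraction lets us recover $\Gamma_l$ by pushing the straight segment $[p_{l-R},p'_{l-R}]$ through $R$ layers. Thus $O(R^2w^2)$ bits describe $\Gamma_l$, or $\Phi_{l+1}$, with negligible error.

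### D.2 Curvature away from few points

By (6), on the diamond we can write

$$
s_l(z)=(x+\langle\omega_l,y\rangle)e_1+\zeta_l(z),\qquad\|\omega_l\|\le1.
$$

Here $\zeta_l$ consists of a constant, the lower rows, the first-row atoms whose activation varies, and a multiple of $x$. Evaluating the defect at $p$ bounds that multiple. Thus the total weight of $\zeta_l$ is at most
$$
\beta_l=C\big(q_l(p_{l-1})+q_l(p'_{l-1})\big).
$$
For $l>i+R$, put $m_l=\beta_l+\dots+\beta_{l-5}$. Choosing $c_0$ small gives $\sum m_l\le1$.

**Lemma D.1.** If a scalar function $u$ has curvature $V$ outside a finite set $S$, then $\rho(u)$ has curvature at most $3V$ outside $S$ and at most $|S|+1$ further points.

*Proof.* Consider an interval complementary to $S$, with curvature $V_I$. If $u$ has at most one zero there, add that zero to the set. If it has two, then $|u'|\le V_I$ throughout the interval. In that case (I2) gives $J(\rho(u))\le J(u)\le3V_I$. ∎

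**Lemma D.2.** For $l>i+R$ and $0\le r\le4$, $\Phi_l$ has curvature $O(m_l^{r+1})$ outside $O(w^r)$ points. For $r=0$, no points are removed.

*Proof.* We show that $Y_l$ and $\zeta_l\circ\Gamma_{l-1}$ have curvature $O(\beta_l\cdots\beta_{l-r})$ outside $O(w^r)$ points whenever $l>i+r$. We use the quotient rule for slopes: if $X$ has slopes in $[1/2,2]$, a slope jump of $u\circ X^{-1}$ is at most twice the corresponding jump of $u$ plus $4\|u'\|_\infty$ times that of $X$.

Parameterize the curve by $x$ at time $i$. By (I2), its image at time $l$ has $J=O(1)$, and its $y$-part has $J=O(\eta_l)$. The quotient rule gives $J(Y_l)=O(\beta_l)$. Another application of (I2) gives $J(\zeta_l\circ\Gamma_{l-1})=O(\beta_l)$. This is the case $r=0$.

Suppose $Y_{l-1}$ has curvature $V$ outside $S$. Apply Lemma D.1 to the at most $2w$ preactivations. Outside $O(w(|S|+1))$ points, $\zeta_l\circ\Gamma_{l-1}$ has curvature $O(\beta_lV)$, and $\Phi_l$ has curvature $O(V)$. The slopes of $\zeta_l\circ\Gamma_{l-1}$ are $O(\beta_l)$. The quotient rule therefore gives curvature $O(\beta_lV)$ for $Y_l$ outside the images of these points.

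This completes the induction. The lemma follows from $\Phi_l=x+\langle\omega_l,Y_{l-1}\rangle+\zeta_{l,1}\circ\Gamma_{l-1}$. ∎

### D.3 A locally accurate description

For $l\ge i+R$, let $X_l$ be the composition of the scalar maps from time $i+R$ to time $l$. Put $G=X_j$. The *$k$-quantiles* of a finite measure are at most $k$ points whose complementary open intervals each carry at most a fraction $1/k$ of its mass.

**Lemma D.3.** For $1\le k\le N$, let $S_k\subset U$ contain the endpoints of $U$ and have $O(k)$ elements. Put $d_k(x)=\operatorname{dist}(x,S_k)$. Then $O(R^2N)$ bits describe a function $\hat G$ such that, for each $x\in U$, $\hat G(x)$ is negligibly far from $G(x+e)$ for some $e$ with

$$
|e|\le C\min\Big\{\frac{d_N(x)}N,\ \gamma\max_{k\le N}\Big(\frac kN\Big)^3d_k(x)\Big\}.\tag{9}
$$

*Proof.* Since $G'\in[1/2,2]$ and $N$ is large, it suffices to bound $|\hat G-G|$ by the right side of (9), up to a negligible error.

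Let $\nu_l$ be the curvature measure of $\Phi_l$ pulled back by $X_{l-1}$, and put $\nu=\sum\nu_l$. Then $\nu(U)=O(1)$. Taking logarithms in the chain rule shows that $X_l'$ and $G'/X_l'$ oscillate by $O(\nu(I))$ on any interval $I$.

*Partitions.* Given a finite set $S$ containing the endpoints of $U$, bisect $[-2,2]$ repeatedly. Stop at $I$ when $|I|\le\operatorname{dist}(I,S)/10$ or $|I|=2^{-R}$. Keep the cells meeting $U$.

This Whitney partition has $O(R|S|)$ cells, and enlarging $S$ refines it. On cells of length $2^{-R}$ we store a constant. Every other cell $I$ lies in a component $I^*$ of $U\setminus S$, with margin $10|I|$ on both sides.

*First approximation.* Let $S$ consist of $S_N$ and the $N$-quantiles of $\nu$. An affine function approximates $G$ on each cell within $C|I|/N\le Cd_N(x)/N$. This proves the lemma for $\gamma=1/N$.

*Heavy and light layers.* Now let $N\ge Lw$. For each $l$, take the largest $r\in\{1,2,3,4\}$ with $w^r\le\max\{w,Nm_l\}$. Pull back the exceptional points of Lemma D.2 for this $r$. There are $O(Lw+N)=O(N)$ such points in total.

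Call $l$ *heavy* if $r=4$, or if $r\ge2$ and $m_l\ge1/w$. A heavy layer satisfies

$$
Nm_l\ge w^2,\qquad m_l^{r+1}\le w^2m_l^5.
$$

Every other layer is *light* and satisfies $m_l^{r+1}\le m_lw^2/N$. Indeed, it has $m_l<w^{r+1}/N$, and either $r=1$ or $m_l<1/w$.

There are at most $N/w^2$ heavy layers. For each one, store $\Phi_l$ and put $k_l=\lceil Nm_l\rceil$. Form a coarse partition from $S_{k_l}$ and the $k_l$-quantiles of $\nu$. On each coarse cell $I_l$ of length above $2^{-R}$, store:

- an affine function $\hat X_{l-1}$ within $\varepsilon_l=C|I_l|/k_l$ of $X_{l-1}$;
- a constant $\hat c_l$ within $C/k_l$ of $G'/X_l'$.

These data take $O(R^2N)$ bits, since $\sum k_l=O(N)$.

*Second approximation.* Form a fine partition from $S_N$, all the coarse sets, and all exceptional points. After removing the exceptional points, the measures $\sum_{\rm light}\nu_l$ and $\sum_{\rm heavy}m_l^{-4}\nu_l$ have masses $O(w^2/N)$ and $O(w^2)$. Add their $N$-quantiles to the set. Then

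$$
\sum_{\rm light}\nu_l(I^*)\le\frac{Cw^2}{N^2},\qquad\sum_{\rm heavy}m_l^{-4}\nu_l(I^*)\le\frac{Cw^2}N.\tag{10}
$$

In a fine cell $I$, choose $x_0$ such that no $X_{l-1}(x_0)$ is a knot of $\Phi_l$. Let $D_l$ be $\Phi_l$ minus its tangent at that point. Unrolling the recursion gives

$$
G=\text{affine}+\sum_lc_l\,D_l\circ X_{l-1},\qquad c_l=(G'/X_l')(x_0).
$$

Each $D_l$ vanishes at $X_{l-1}(x_0)$ and is $\nu_l(I^*)$-Lipschitz on $X_{l-1}(I^*)$. We treat the terms in three ways.

- Drop all light terms. By (10), this costs $C|I|w^2/N^2\le Cd_N(x)w^2/N^2$.
- Drop a heavy term if $\varepsilon_l>|I|$. This costs $C\nu_l(I^*)\varepsilon_l$.
- Replace every other heavy term by $\hat c_lD_l\circ\hat X_{l-1}$. The margin around $I$ keeps the argument in $X_{l-1}(I^*)$, so this also costs $C\nu_l(I^*)\varepsilon_l$.

On $I$, the result is one affine function plus the sum of $\hat c_l\Phi_l\circ\hat X_{l-1}$ over the retained layers. The partitions determine which layers are retained. Thus only two more numbers per fine cell are needed.

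By (10), the total error from heavy layers is at most

$$
\frac{Cw^2}N\max_{l\ \rm heavy}\frac{m_l^4d_{k_l}(x)}{k_l}\le\frac{Cw^2}{N^2}\max_{k\le N}\Big(\frac kN\Big)^3d_k(x).
$$

Finally, clip the second approximation to the known error interval around the first. The result satisfies both bounds in (9). ∎

## Appendix E. Proofs of the upper bounds

### E.1 Proof of Theorem 3.1

*Choice of the sets.* For each long stretch, put $\phi=2\kappa F_{i+R}\circ\Gamma_{i+R}$ on $U$. By (I2), $J(\phi)\le C\kappa$. Since $\Gamma_{i+R}(U)$ is negligibly far from the true curve, $|\phi|\le3$. Using (2) for $\kappa\ge1$ and the slope bound for $\kappa\le1$, we get

$$
\|f'\|_2\le C\bar\kappa,\qquad\int_U|\phi'|\le C\bar\kappa.
$$

Let $S_k$ contain the endpoints of $U$, and also $P(0)$ and $P(2)$ if they lie in $U$. Add $O(k)$ quantiles so that every component $I$ of $U\setminus S_k$ satisfies

$$
|P^{-1}I|\le\frac1k,\quad|P''|(P^{-1}I)\le\frac1k,\quad\int_I|\phi'|\le\frac{\bar\kappa}k,\quad|\phi''|(I)\le\frac\kappa k.\tag{11}
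$$

The endpoints of each component of $P^{-1}I$ map into $S_k$. With one-sided derivatives, it follows that

$$
d_k(P(t))\le\frac{|P'(t)|+1/k}k\qquad\text{whenever }P(t)\in U.\tag{12}
$$

*The decoder.* Store $f(0)$, the output sign, all set-aside layers and all short stretches. At a long stretch, the decoder acts as follows.

1. If the current $x$ is below $x(o)+h/2$ or above $x(o')-h'/2$, it stops and returns the stored value of $f$ at that end.
2. Otherwise it applies the first $R$ layers and clips the first coordinate to the cells meeting $U$.
3. It then applies $\hat G$, followed by the stored approximation of $\Gamma_j$.

If it reaches time $L$, it returns $f(0)\pm2\kappa x$. The description has $O(QR^2N)=O(R^3N)$ bits.

Up to rounding, steps 2 and 3 follow the true network, except that the state slides from $\Gamma_{i+R}(x)$ to $\Gamma_{i+R}(x+e)$. By (9), the slide stays in $U$, so the state remains next to the true curve.

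The functions $G$, $\Gamma_j$ and $d_k$ are $O(1)$-Lipschitz. Each stretch therefore multiplies the accumulated rounding error by at most a constant, and this error stays below $\delta/100$. The tests in step 1 have margin at least $\delta/20$. Thus stopping costs $O(\kappa\delta)$, and a state that continues corresponds to a parameter in $\mathcal T_{0.4}$. We omit these errors below; their total effect on the output is at most $1/n$.

*The fast phase.* Fix an input $t$. Initially the state is on the trajectory of $t'=t$. At a long stretch, put $x=P(t')$ and $v=|P'(t')|$, and suppose $v\ge2/N$. Equations (9) and (12) give $|e|\le C\gamma v/N$.

If $e\ne0$, then $x$ and $x+e$ lie in one component $I$ of $U\setminus S_N$. On the component of $P^{-1}I$ containing $t'$, the derivative $P'$ has constant sign and size at least $v/2$. This component maps onto $I$, and it lies in $\mathcal T_{1/4}$ by (U2). The slide therefore replaces $t'$ by a parameter within $C\gamma/N$ of it.

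Repeat this until the first stretch with $v<2/N$. The total displacement is at most $r=CQ\gamma/N$. The resulting error is at most $\int_{|u-t|\le r}|f'(u)|\,du$. By Young's inequality, its $L^2$ norm is at most

$$
CQ\gamma\bar\kappa/N.\tag{13}
$$

*The slow phase.* At the first stretch with $v<2/N$, freeze $t'$. Consider the pair of trajectories of $t'$ and of a nearby parameter. If it is ordered at some time in $[i,i+R]$, it stays ordered. If it is never ordered, (4) shows that each layer at least halves its length. Hence

$$
\|g'_{i+R}(t')\|\le\sqrt2v+2^{-R}\le3/N.
$$

The same bound holds at all later times, because blocks are 1-Lipschitz.

We claim that the state stays within $N^{-2}$ of the trajectory of $t'$. As long as it does, (12) gives $d_k(x)\le5/k^2$ for every $k\le N$. This also holds if $P(t')\notin U$, since $S_k$ contains the endpoints of $U$. By (9), each slide then has length $O(N^{-3})$. There are at most $Q$ slides and $N\ge R\ge CQ$, which proves the claim.

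For a nonzero slide, let $k$ attain the maximum in (9). Since $C\gamma<1$, the slide stays in one component of $U\setminus S_k$, whose length is at least $d_k(x)$. On this component, (11) gives
$$
|\phi'|\le\frac{\bar\kappa}{k\,d_k(x)}+\frac\kappa k .
$$
The slide therefore changes the final output by at most

$$
|\phi(x+e)-\phi(x)|\le C\gamma\Big(\frac kN\Big)^3\Big(\frac{\bar\kappa}k+\frac\kappa{k^3}\Big)\le C\gamma\Big(\frac{\bar\kappa}N+\frac\kappa{N^3}\Big).
$$

Sum over the stretches and add (13). The decoded functions form the required net. ∎

### E.2 The upper bound in Theorem 3.5

The first two entries of $\Psi$ follow from (I1). If $Lw>n$, the last entry is inactive. Otherwise it follows, within a factor $C\log^2n$, from (I1) and Proposition 3.2.

It remains to treat $\Psi_{\rm mid}$. We may assume $n\ge n_0$. We may also assume $\kappa\le n^5$, since otherwise $\Psi_{\rm mid}\ge n$. Apply Theorem 3.1 with

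$$
\begin{aligned}
N_1&=\big\lceil R+w^2+(\bar\kappa^2n)^{1/5}\big\rceil,&\gamma&=1/N_1,\\
N_2&=\big\lceil R+w^2+Lw+(\bar\kappa^2w^4n)^{1/7}+(\kappa^2w^4n)^{1/11}\big\rceil,&\gamma&=w^2/N_2^2.
\end{aligned}
$$

If $N_a\le n$, the squared radius of the corresponding net is at most $CR^2N_a/n$. For $N_2$ this is direct substitution. For $N_1$, the term $\kappa/N_1^4$ is at most $\bar\kappa/N_1^2$ when $\kappa\le1$, and at most $N_1/n$ when $\kappa\ge1$.

By (I3), $\mathfrak R\le CR^3N_a/n$ for $a=1,2$. This also holds trivially when $N_a>n$. Since $\min\{N_1,N_2\}\le R+1+\Psi_{\rm mid}$, we conclude that $\mathfrak R\le CR^4\Psi_{\rm mid}/n$. ∎
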